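\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\pf}{\noindent{\bf Proof}: }

\begin{document}

\title{Exchangeable Sequences with Markov Samples\\
and Their Prior Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which exchangeable sequences inherit the two classical Markov
properties of an i.i.d.\ sample, assuming no link between the transition laws
for different sample sizes. Under a support condition, the empirical measures
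are Markov exactly when the prior is neutral to the left up to some place and
neutral to the right beyond it. In dimension two or more, full support leaves
only the Dirichlet process, with one fixed atom of arbitrary weight. The order
statistics are Markov chains exactly when the observations are obtained by
reading two monotone, time-homogeneous Markov processes at independent
exponential times.
\end{abstract}

\section{Introduction}

In Bayesian nonparametric statistics the unknown law of the data is a random
probability measure $P$, and a prior is usually singled out by some
independence property of $P$. But $P$ is never observed. One sees only a
sample $X_1,X_2,\ldots$, which by de Finetti's theorem can be any exchangeable
sequence. It is therefore important to know which priors are forced by simple
qualitative properties of the sample itself.

An i.i.d.\ sample is Markov in two ways. Its empirical distribution function is
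a Markov process and, for a continuous parent law, its order statistics form a
Markov chain (Kolmogorov, 1933; R\'enyi, 1953). Balan and Ivanoff (2002)
extended the first property to processes indexed by sets. Balan (2004) used
their definition to introduce ${\cal Q}$-Markov and neutral to the right priors
on general spaces, and proved that both classes are conjugate. Besides the
Dirichlet process of Ferguson (1973), her examples of ${\cal Q}$-Markov
measures are the empirical measure of an i.i.d.\ sample and that of a sample
from a Dirichlet process. They suggest the problem solved here: {\em for which
priors is the sample Markov, in either sense, for every sample size?}

Two lines of earlier work are close to this problem. The first describes the
neutral to the right priors of Doksum (1974) through their samples. Walker and
Muliere (1999) postulate a form for the predictive laws. Gnedin and Pitman
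(2005a,b) and Dempsey and McCullagh (2017) study Markov samples in which the
evolution of the $l$ remaining individuals does not depend on the initial size
$n$. This requirement already expresses neutrality, at the level of moments,
and we do not impose it. The second line derives the Dirichlet law from several
neutrality assumptions on $P$ (Fabius, 1973; James and Mosimann, 1980; Bobecka
and Weso{\l}owski, 2007). For order statistics, the i.i.d.\ case was settled by
Arnold et al.\ (1984) and R\"uschendorf (1985), and Pitman and Yakubovich (2017)
found an exchangeable example with independent spacings. We know of no earlier
classification in the exchangeable case.

Our starting point is that neutrality need not be assumed. If the parts of the
sample inside and outside a set are independent given their sizes, then the set
or its complement is neutral (Theorem \ref{dichotomy}). From this we obtain all
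priors on the line with Markov empirical distribution functions (Theorem
\ref{line}). On a general space, under a support condition, the priors with a
diffuse mean and set-Markov samples are made of two of Balan's neutral priors
placed back to back (Theorem \ref{general}). In $\R^d$, $d\geq2$, full support
leaves essentially nothing but her two examples of samples (Corollary
\ref{cube}). For order statistics the answer is a different and much larger
class, parametrized by monotone Markov processes (Theorem \ref{order}). This
result requires no assumption on $P$, and its diffuse members form a conjugate
class of priors on continuous distributions.

We proceed in the following order.

Section 2 gives the definitions and proves the basic alternative, by comparing
two independent copies of the prior.

Section 3 treats empirical measures, first on the line and then on general
spaces.

Section 4 treats order statistics and gives three applications.

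Appendix A collects two elementary facts. Appendix B proves the form of the
classical characterization of the Dirichlet law that is used in Sections 3
and 4.

\section{Markov samples and neutral sets}

Let $(\X,\B)$ be a standard Borel space and $P=(P_A)_{A\in\B}$ a random
probability measure on it. Probability and expectation are denoted by $\PP$ and
$\E$, and $\alpha(A):=\E[P_A]$. We write $P|_A$ for the restriction of $P$ to
$A$, and $P^A:=P|_A/P_A$ when $P_A>0$. Given $P$, the variables
$X_1,X_2,\ldots$ are i.i.d.\ with law $P$, and $N^n:=\sum_{i\leq n}\delta_{X_i}$.

A Dirichlet process with mean $\alpha$ and concentration $\theta<\infty$ has
parameter measure $\theta\alpha$. {\em We also allow $\theta=\infty$, which
gives the non-random measure $\alpha$.} The same convention applies to
Dirichlet vectors.

\begin{definition}
{\bf (a)} A set $B\in\B$ is {\bf splitting} if, for every $n$, $N^n|_B$ and
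$N^n|_{B^c}$ are conditionally independent given $N^n_B$.

\noindent{\bf (b)} A set $D\in\B$ is {\bf neutral} if $P^D$ and $P|_{D^c}$ are
independent conditionally on the event $E_D:=\{0<P_D<1\}$, or if this event has
probability zero.
\end{definition}

Let $\LL$ be a family which generates $\B$, contains $\emptyset$ and $\X$, and
is closed under finite unions and intersections. We say that $P$ has {\em
set-Markov samples} if every $B\in\LL$ is splitting. When $\LL$ is the class
${\cal A}(u)$ of finite unions from an indexing collection, this says that each
$N^n$ is set-Markov in the sense of Balan and Ivanoff (2002, Definition 2 and
Lemma 3). We call $P$ {\em proper} for a family of sets if $P_C>0$ a.s.\
whenever $C$ belongs to the algebra generated by the family and $\alpha(C)>0$.

\vspace{2mm}

{\em Comment}: Balan (2004) calls $P$ neutral to the right if $P_{B_1}$ and the
ratios $(P_{B_{j+1}}-P_{B_j})/(1-P_{B_j})$ are independent along every finite
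chain $B_1\subseteq B_2\subseteq\ldots$ in $\LL$. Using maximal chains through
$B$ (Lemma \ref{chains}(a)), we see that this makes $B^c$ neutral for every
$B\in\LL$. For proper $P$ the converse is immediate. Accordingly, we call a
proper $P$ {\em neutral to the left} if every $B\in\LL$ is neutral.

\vspace{2mm}

All our results rest on the next lemma.

\begin{lemma}\label{copies}
Let $U$ be a random variable in $(0,1)$ and let $L,R$ be random probability
measures on standard Borel spaces. Put
$$M_{kl}:=\E[\,U^k(1-U)^l\,L^{\otimes k}\otimes R^{\otimes l}\,],$$
and say that $M_{kl}$ factorizes if it is the product of a measure in the first
$k$ and a measure in the last $l$ coordinates. The following are equivalent:

(a) $M_{kl}$ factorizes for all $k,l\geq1$;

(b) for some $n_0$, $M_{kl}$ factorizes for all $k,l\geq n_0$;

(c) $L$ is independent of $(U,R)$, or $R$ is independent of $(U,L)$.
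\end{lemma}

\pf Clearly (c)$\Rightarrow$(a)$\Rightarrow$(b). Assume (b), and consider
monomials $a=L(A_1)\cdots L(A_i)$ and $b=R(B_1)\cdots R(B_j)$. Let
$m:=\max(i,j,n_0)$, let $k,l\geq m$ and put $w:=U^k(1-U)^l$. Evaluating
$M_{kl}$ on rectangles gives $\E[wab]\,\E[w]=\E[wa]\,\E[wb]$. If primes denote
an independent copy, this can be written as
\begin{equation}\label{twocopies}
\E[(a-a')(b-b')\,\pi_1^k\pi_2^l]=0,\qquad
\pi_1:=UU',\quad \pi_2:=(1-U)(1-U').
\end{equation}
Let $f(U):=\E[a|U]$, $g(U):=\E[b|U]$ and $\gamma(U):={\rm Cov}(a,b\,|\,U)$. The
conditional expectation of $(a-a')(b-b')$ given $(U,U')$ is
$$\Delta:=\gamma(U)+\gamma(U')+(f(U)-f(U'))(g(U)-g(U')).$$
By (\ref{twocopies}), the finite signed measure
$\Gamma\mapsto\E[\Delta(\pi_1\pi_2)^mI_\Gamma(\pi_1,\pi_2)]$ on $[0,1]^2$ has
all moments zero, so it vanishes. Thus $\E[\Delta|\pi_1,\pi_2]=0$. Now
$U+U'=1+\pi_1-\pi_2$, so $(\pi_1,\pi_2)$ determines the unordered pair
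$\{U,U'\}$. Since $\Delta$ is symmetric, it is a function of $(\pi_1,\pi_2)$.
Hence $\Delta=0$ a.s.

Let $K\subseteq\R^3$ be the support of the law of $(\gamma(U),f(U),g(U))$. By
continuity,
$$z_0+z_0'+(z_1-z_1')(z_2-z_2')=0\qquad\mbox{for all }z,z'\in K.$$
Taking $z=z'$ gives $\gamma(U)=0$ a.s. It follows that any two points of $K$
agree in the coordinate $z_1$ or in the coordinate $z_2$. If two points differ
in $z_1$, every point differs in $z_1$ from one of them, and so $z_2$ is
constant on $K$. Therefore $f(U)$ or $g(U)$ is a.s.\ constant.

This holds for every pair $(a,b)$. So either $\E[a|U]$ is constant for all $a$,
or $\E[b|U]$ is constant for all $b$. In the first case $\gamma=0$ gives
$\E[ab\,h(U)]=\E[a]\,\E[b\,h(U)]$ for all bounded $h$, and $L$ is independent
of $(U,R)$ by the monotone class theorem. The second case is symmetric. $\Box$

\begin{theorem}\label{dichotomy}
A set $B$ is splitting if and only if $B$ or $B^c$ is neutral. It is enough to
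require the splitting property for all large $n$.
\end{theorem}

\pf If $\PP(E_B)=0$, both properties hold trivially. Otherwise condition on
$N^n_B=k$ and put $l=n-k$. Only $k,l\geq1$ matter. List the observations in
$B$, and those in $B^c$, in order of appearance. The joint law of the two lists
is proportional to
$$\E[\,P_B^k(1-P_B)^l\,(P^B)^{\otimes k}\otimes(P^{B^c})^{\otimes l}\mid E_B].$$
It is invariant under permutations within each list, so it factorizes exactly
when $N^n|_B$ and $N^n|_{B^c}$ are independent. Apply Lemma \ref{copies} under
$\PP[\,\cdot\,|E_B]$, with $U=P_B$, $L=P^B$ and $R=P^{B^c}$. $\Box$

\vspace{2mm}

In particular, a prior with set-Markov samples is itself set-Markov.

\vspace{2mm}

{\bf Examples}:
\begin{enumerate}
\item Every Borel set is neutral for a Dirichlet process. The cases
$\theta=\infty$ and $\theta<\infty$ give Examples 2 and 3 of Balan (2004).

\item Let $P$ be the empirical measure of three i.i.d.\ points with a diffuse
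law $\alpha$. This prior is set-Markov. But $P_B$ determines the number of
atoms of $P^B$ and of $P^{B^c}$, so no set with $0<\alpha(B)<1$ is splitting.

\item Let $P=W\delta_{Z_1}+(1-W)\delta_{Z_2}$, with $Z_1,Z_2$ i.i.d.\ and
$W\in(0,1)$ independent of them. Every Borel set is neutral. This shows that
the support condition in Theorem \ref{rigid} below cannot simply be omitted.
\end{enumerate}

\section{The prior distribution of a set-Markov sample}

By Theorem \ref{dichotomy} each splitting set has a neutral side. We must now
find out how the sides belonging to different sets fit together.

We start with $\X=\R$. Let $F_t:=P_{(-\infty,t]}$, $E_t:=\{0<F_t<1\}$ and
$J:=\{t;\PP(E_t)>0\}$. Write $s\sim t$ if $\PP(E_s\cap E_t)>0$. For $s\leq t$
this means that $\PP(X_1\leq s,X_2>t)>0$.

\begin{theorem}\label{line}
Let $P$ be any random probability measure on $\R$. The empirical distribution
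function is a Markov process for every $n$ if and only if

(i) $\sim$ is an equivalence relation on $J$ whose classes are intervals; and

(ii) for each class $I$ there is $c\in[-\infty,\infty]$ such that, for $t\in I$,
the set $(-\infty,t]$ is neutral if $t<c$ and the set $(t,\infty)$ is neutral
if $t\geq c$.
\end{theorem}

\pf The Markov property says that every $(-\infty,t]$ is splitting, so
sufficiency follows from Theorem \ref{dichotomy}. Assume the Markov property and
let $s\leq u\leq t$. Clearly $s\sim t$ implies $s\sim u$ and $u\sim t$. The
converse holds because $P^{(-\infty,u]}$ and $P^{(u,\infty)}$ are independent
given $E_u$, whichever side is neutral. This proves (i). We claim that
\begin{equation}\label{oneway}
s<t,\ \ s\sim t,\ \ (s,\infty)\mbox{ and }(-\infty,t]\mbox{ neutral}
\quad\Longrightarrow\quad(t,\infty)\mbox{ neutral}.
\end{equation}
Let $Y_1,Y_2,Y_3$ be the masses of $(-\infty,s]$, $(s,t]$, $(t,\infty)$, and let
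$\xi_1,\xi_2,\xi_3$ be the normalized restrictions of $P$ to these sets (zero if
the mass is zero). Within $E_t$, the event $E:=E_s\cap E_t$ is determined by
$P^{(-\infty,t]}$. So, given $E$, this measure is still independent of
$(Y_3,\xi_3)$, and the pair $(Y_3,\xi_3)$ has the same law as it has given
$E_t$. The same reasoning applies at $s$. Lemma \ref{triple} now shows that
$\xi_3$ is independent of $Y_3$ given $E$. (If $Y_2=0$ a.s.\ on $E$, this
follows directly from the neutrality of $(s,\infty)$.) Hence
$P^{(-\infty,t]}$, $Y_3$ and $\xi_3$ are independent given $E_t$, which proves
(\ref{oneway}).

Let $c$ be the supremum of those $t\in I$ for which $(t,\infty)$ is not
neutral. Theorem \ref{dichotomy} and (\ref{oneway}) give (ii) for $t\neq c$.
Suppose that $c\in I$ and let $t\downarrow c$. Then $E_c\cap E_t\uparrow E_c$,
so eventually $t\in I$. Given $E_c\cap E_t$, the measure $P^{(t,\infty)}$ is
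independent of $P|_{(-\infty,c]}$, and it converges to $P^{(c,\infty)}$ in total
variation. So $(c,\infty)$ is neutral. $\Box$

\vspace{2mm}

{\em Comment}: If $0<F_t<1$ a.s.\ for each $t$, there is one class. Then
$c=-\infty$ gives Doksum's priors and $c=\infty$ their mirror images. For finite
$c$, the pair $(F_{c-},F_c)$ can have any law. Condition (ii) says that this
pair and the processes
$$-\ln\frac{F_t}{F_{c-}}\quad(t<c),\qquad\qquad-\ln\frac{1-F_t}{1-F_c}\quad(t>c)$$
are independent, and that both processes have independent increments.

\vspace{2mm}

We return to a general space. For the rest of this section $P$ is proper for an
algebra $\C$, and {\em relations between sets are understood up to
$\alpha$-null sets}. For non-empty $D\in\C$, neutrality is then the plain
independence of $P^D$ and $P|_{D^c}$. Two sets $D,D'$ {\em overlap} if
$D\setminus D'$, $D\cap D'$ and $D'\setminus D$ are non-empty. They {\em cross}
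if $(D\cup D')^c$ is non-empty as well.

\begin{lemma}\label{overlap}
Let $D,D'\in\C$ be neutral.

(a) If they overlap, every union of the sets $C_1=D\setminus D'$,
$C_2=D\cap D'$, $C_3=D'\setminus D$ is neutral, and $(P^{D\cup D'}_{C_i})_{i\leq3}$
is a Dirichlet vector.

(b) The set $D\cap D'$ is neutral, and so is $D\setminus D'$ if
$D'\not\subseteq D$.
\end{lemma}

\pf For (a), apply Lemma \ref{triple} with $Y_i=P^{D\cup D'}_{C_i}$,
$\xi_i=P^{C_i}$ and $\xi_0=P|_{(D\cup D')^c}$. Recall that the ratio of two
coordinates of a Dirichlet triple is independent of the third. Part (b) follows
from (a) if the sets overlap, and is trivial otherwise. $\Box$

\vspace{2mm}

Thus the neutral sets form a partitive family. The first step of the next proof
is a familiar fact about such families (Chein, Habib and Maurer, 1981); we
include the argument.

\begin{proposition}\label{connected}
Let $D_1,D_2,\ldots$ be a finite or infinite sequence of at least two neutral
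sets in $\C$, such that each $D_m$, $m\geq2$, overlaps an earlier one. Let $V$
be their union and ${\cal G}$ the algebra they generate. Then $V\cap A$ is
neutral for every $A\in{\cal G}$, $P^V$ is independent of $P|_{V^c}$, and on
${\cal G}$ the measure $P^V$ has the finite dimensional distributions of a
Dirichlet process.
\end{proposition}

\pf The sets $D_1,\ldots,D_m$ divide their union $V_m$ into non-empty cells.

{\em Step 1: every union of cells is neutral.} This is clear for $m=1$. Assume
it for $m$, with cells $C_1,\ldots,C_r$, and put $D=D_{m+1}$. The set $D$ meets
$V_m$, does not contain $V_m$, and lies in no $C_i$. The new cells are the
non-empty sets among $C_i\cap D$, $C_i\setminus D$ and $O:=D\setminus V_m$. Call
two distinct new cells {\em linked} if their union is neutral. By Lemma
\ref{overlap}(a), two cells linked to a third are linked. Lemma
\ref{overlap}(b) provides the following links between non-empty sets.
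\begin{itemize}
\item $C_i\cap D$ is linked to $C_i\setminus D$. It is also linked to
$C_j\cap D$, through $(C_i\cup C_j)\cap D$.

\item $O$ is linked to some $C_i\cap D$. If $D$ meets only one old cell, use $D$
itself. Otherwise choose $j$ with $C_j\not\subseteq D$ and $i\neq j$ with
$C_i\cap D\neq\emptyset$, and use $D\setminus(V_m\setminus C_i)$.

\item Suppose that $C_i$ misses $D$, and let $C_j$ meet $D$. If
$C_j\subseteq D$, then $C_i$ is linked to $C_j$. Otherwise it is linked to
$C_j\setminus D$, through $(C_i\cup C_j)\setminus D$.
\end{itemize}
So all pairs of new cells are linked. There are at least three new cells.
Hence each of them is the intersection of two neutral pairs, and larger unions
are built by adjoining overlapping pairs. This completes the induction.

{\em Step 2: for $m\geq2$, $P^{V_m}$ is Dirichlet on the cells
$C_1,\ldots,C_r$.} By Step 1 and Lemma \ref{overlap}(a), it is Dirichlet on
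every partition of $V_m$ into three unions of cells. The concentration is
determined by the law of any one coordinate. Using partitions with parts $C_i$,
$C_j$ and the rest, we see that it has the same value $\theta_m$ whenever one
part is a single cell. Let $A_j:=C_1\cup\ldots\cup C_j$. Each ratio
$P_{C_j}/P_{A_j}$ therefore has the law which it would have if $P^{V_m}$ were
Dirichlet with mean $\E[P^{V_m}]$ and concentration $\theta_m$. These ratios are
independent, because the $A_j$ are neutral, and they determine the vector.

{\em Step 3: the limit.} The first two assertions follow from Step 1 and Lemma
\ref{limit}. Moreover $P^{V_m}\to P^V$ in total variation a.s. The variance of
$P^{V_m}_{D_1}$ is $p_m(1-p_m)/(1+\theta_m)$, where $p_m$ is its mean. Since
$0<P^V_{D_1}<1$ a.s., $\theta_m$ converges in $(0,\infty]$, and the Dirichlet
laws of Step 2 pass to the limit. $\Box$

\begin{theorem}\label{rigid}
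Let ${\cal S}$ be a family of at least two sets which generates $\B$ up to null
sets, and let $P$ be proper for ${\cal S}$. Suppose that the graph on ${\cal S}$
whose edges are the crossing pairs is connected. The following are equivalent:

(a) every set in ${\cal S}$ is splitting;

(b) $P=W\delta_c+(1-W)G$, where $c\in\X$ is a fixed point, $G$ is a Dirichlet
process, and $W\in[0,1)$ is independent of $G$;

(c) every Borel set is splitting.
\end{theorem}

\pf Under (b) every Borel set which misses $c$ is neutral, so
(b)$\Rightarrow$(c)$\Rightarrow$(a). Assume (a). Choose a countable connected
subfamily, with at least two members, which still generates $\B$ up to null
sets. Enumerate it so that each set after the first crosses an earlier one, and
let $D_m$ be a neutral side of the $m$-th set. Sides of crossing sets overlap,
so Proposition \ref{connected} applies. Every Borel set can be approximated in
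$\alpha$-measure from ${\cal G}$, hence $G:=P^V$ is a Dirichlet process on
$\B$. It is independent of $P|_{V^c}$. Finally, each set in $\sigma({\cal G})$
contains $V^c$ or misses it. So $V^c$ is null or an atom of $\alpha$, and
$P|_{V^c}=W\delta_c$ for some point $c$. $\Box$

\begin{corollary}\label{cube}
Let $\X=\R^d$ or $[0,1]^d$, with $d\geq2$, and suppose that $P$ has full
support a.s. The half-spaces $\{x;x_i\leq t\}$ are all splitting if and only if
$P$ has the form (b). In particular, if such a $P$ on $[0,1]^d$ is neutral to
the right in the sense of Balan (2004) for the rectangles $[0,z]$, then it has
this form with $c=0$.
\end{corollary}

\pf Take for ${\cal S}$ the half-spaces with rational $t$, and with $0<t<1$ in
the case of the cube. Every non-empty set in the algebra they generate has
interior points, so $P$ is proper. Half-spaces with different $i$ cross, so the
graph is connected. In the neutral to the right case we may use the sides
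$\{x_i>t\}$, and then $V^c=\{0\}$. $\Box$

\vspace{2mm}

We can now treat an arbitrary lattice $\LL$. A Borel set $K$ is a {\em cut} if
every $B\in\LL$ satisfies $B\subseteq K$ or $K\subseteq B$. The trivial cuts are
$\emptyset$ and $\X$.

\begin{theorem}\label{general}
Let $P$ be proper for $\LL$, with a diffuse mean $\alpha$.

(a) $P$ has set-Markov samples if and only if there is a cut $K$ such that
$P_K$, $P^K$ and $P^{K^c}$ are independent, $P^K$ is neutral to the left and
$P^{K^c}$ is neutral to the right. (For a trivial cut, one of the two measures
is absent.)

(b) If all cuts are trivial, $P$ has set-Markov samples if and only if it is a
Dirichlet process.
\end{theorem}

\pf Under the condition in (a), a set $B\in\LL$ is neutral if $B\subseteq K$,
and has a neutral complement if $B\supseteq K$. So sufficiency in both parts
follows from Theorem \ref{dichotomy}. Assume that the samples are set-Markov,
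and let $\LL^*:=\{B\in\LL;\,0<\alpha(B)<1\}$.

{\em Step 1.} Suppose that $B,B'\in\LL^*$ are incomparable, and put
$I:=B\cap B'$. By Lemma \ref{chains}(b) there are $H,H'\in\LL$ with
$I\subsetneq H\subsetneq B$ and $I\subsetneq H'\subsetneq B'$. For any such
sets, $H\cup H'$ crosses $B$, because the four regions contain $H$,
$B\setminus H$, $H'\setminus I$ and $B'\setminus H'$ respectively. By symmetry
it crosses $B'$.

{\em Step 2: if $B,B'\in\LL^*$, the sets $B$ and $(B')^c$ are neutral, and
$B\not\subseteq B'$, then $B^c$ is neutral.} If $B'\subsetneq B$, apply Lemma
\ref{overlap}(a) to $B$ and $(B')^c$. Otherwise we are in the situation of Step
1. Fix $H$ and take a chain $I=H_0'\subsetneq\ldots\subsetneq H_r'=B'$ in $\LL$,
with $r\geq2$, whose steps have measure less than $\varepsilon$. Apply
Proposition \ref{connected} to the sequence consisting of $B$, a neutral side of
each $H\cup H_j'$ with $0<j<r$, and $(B')^c$. The set $V^c$ lies in
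$B'\setminus I$ and on one side of each $H_j'$, so it lies in one step. Thus
$V\cap B^c$ is neutral and $\alpha(V^c)<\varepsilon$. Let $\varepsilon\to0$ and
use Lemma \ref{limit}.

{\em Step 3: proof of (a).} Let $\LL_-$ consist of those $B\in\LL^*$ whose
complement is not neutral. Its members are neutral, and by Step 2 they are
contained in every member of $\LL^*\setminus\LL_-$. Hence their essential union
$K$ is a cut. A set $B\in\LL$ is neutral if $B\subsetneq K$, and $B^c$ is
neutral if $B\supsetneq K$.

If $K\neq\emptyset$, take a chain from $\emptyset$ to $\X$ with small steps. Its
last member strictly inside $K$ is close to $K$ in measure. So $P_K>0$ a.s., and
$P^K$ is independent of $P|_{K^c}$ by Lemma \ref{limit}. In the same way, if
$K\neq\X$, then $P^{K^c}$ is well defined and independent of $P|_K$. This gives
the required independence. Finally, for $B\subsetneq K$ the measure $P|_{B^c}$
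determines $P^K|_{B^c}$, so $B$ is also neutral for $P^K$. Thus $P^K$ is neutral
to the left, and the argument for $P^{K^c}$ is the same.

{\em Step 4: proof of (b).} Join two members of $\LL^*$ when they are
incomparable, and let ${\cal K}$ be a connected component. A set
$B'\in\LL^*\setminus{\cal K}$ is comparable with every member of ${\cal K}$, and
cannot lie between two incomparable sets. So it contains all members of
${\cal K}$ or is contained in all of them. Consequently the essential union and
the essential intersection of ${\cal K}$ are cuts. They must be $\X$ and
$\emptyset$, so no such $B'$ exists and ${\cal K}=\LL^*$. By Step 1 the crossing
graph on $\LL^*$ is connected as well. Theorem \ref{rigid} applies, and $W=0$
because $\alpha$ is diffuse. $\Box$

\vspace{2mm}

{\em Comment}: Finitely many sample sizes would not suffice. Take a Dirichlet
prior with $\theta<\infty$, a set $A$ with $0<\alpha(A)<1$, and $n\geq2$.
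Multiply the prior by $1+\varepsilon h(P_A)$, where $h$ is the orthogonal
polynomial of degree $n+1$ for the law of $P_A$ and $\varepsilon>0$ is small.
Since $\E[P_{A_1}\cdots P_{A_n}|P_A]$ is a polynomial of degree at most $n$, the
law of $(X_1,\ldots,X_n)$ is unchanged. The new prior is not Dirichlet.

\section{The prior distribution of Markov order statistics}

Let $P$ be any random probability measure on $\R$, and let
$X_{1:n}\leq\ldots\leq X_{n:n}$ be the order statistics of the sample. We say
that $P$ has {\em Markov order statistics} if they form a Markov chain for every
$n$. The transitions may depend on the rank and on $n$, and ties are allowed.

Let $q$ be the right-continuous quantile function of $P$. For $0\leq u<v\leq1$,
let $P[u,v]$ be the image under $q$ of the uniform law on $(u,v)$. Its quantile
function is $w\mapsto q(u+(v-u)w)$. Take $U$ uniform on $(0,1)$ and independent
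of $P$, and put
$$X:=q(U),\qquad L:=P[0,U],\qquad R:=P[U,1].$$
The law of $X$ is $\alpha$. Let $\PP_x$ be a regular conditional law of
$(L,U,R)$ given $X=x$, and define the Borel sets
\begin{align*}
S_L&:=\{x;\ L\mbox{ is independent of }(U,R)\mbox{ under }\PP_x\},\\
S_R&:=\{x;\ R\mbox{ is independent of }(U,L)\mbox{ under }\PP_x\}.
\end{align*}

\begin{lemma}\label{types}
$P$ has Markov order statistics if and only if $\alpha(S_L\cup S_R)=1$. It is
enough to require the Markov property for all large $n$.
\end{lemma}

\pf We may take $X_i=q(U_i)$, with i.i.d.\ uniform $U_i$ independent of $P$. Let
$n=k+l+1$, and condition on $P$ and $U_{k+1:n}$. For bounded $f,g,h$, with $f$
and $g$ symmetric, we get
\begin{multline}\label{palm}
\E[f(X_{1:n},\ldots,X_{k:n})\,h(X_{k+1:n})\,g(X_{k+2:n},\ldots,X_{n:n})]\\
=\frac{n!}{k!\,l!}\,\E[U^k(1-U)^l\,L^{\otimes k}(f)\,h(X)\,R^{\otimes l}(g)].
\end{multline}
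So the law of $X_{k+1:n}$ is equivalent to $\alpha$. Given $X_{k+1:n}=x$, the
joint law of the past and the future, each in random order, is proportional to
$M_{kl}$ computed under $\PP_x$. There are countably many pairs $(k,l)$, and the
result follows from Lemma \ref{copies}. $\Box$

\vspace{2mm}

The sets $S_L$ and $S_R$ need not be intervals. Nevertheless, along each path of
$q$ the type changes at most once.

\begin{lemma}\label{switch}
If $P$ has Markov order statistics and $W:=1-P_{S_R}$, then
$\{X\in S_R\}=\{U>W\}$ a.s.
\end{lemma}

\pf Let $V_1<V_2$ be the order statistics of two uniform variables independent
of $P$ and of each other. Put
$$Y:=(V_1,V_2-V_1,1-V_2),\quad \xi_1:=P[0,V_1],\quad\xi_2:=P[V_1,V_2],\quad
\xi_3:=P[V_2,1].$$
The variable $V_2$ has density $2v$, and $\eta:=V_1/V_2$ is uniform and
independent of $(P,V_2)$. Given $q(V_2)=y$, the law of $(P[0,V_2],V_2,\xi_3)$ is
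therefore $\PP_y$ reweighted by $U$. The vector $(\xi_1,\xi_2,\eta,q(V_1))$ is a
function of $(P[0,V_2],\eta)$. If $y\in S_L$, it is thus conditionally
independent of $(V_2,\xi_3)$.

Now condition on $q(V_1)=x$ as well. For almost every $(x,y)$ with $y\in S_L$,
the first hypothesis of Lemma \ref{triple} holds, with $\xi_0$ constant, and the
further conditioning does not change the law of $(V_2,\xi_3)$. By symmetry, the
second hypothesis holds for almost every $(x,y)$ with $x\in S_R$. When both
hold, that lemma makes $V_2$ and $\xi_3$ independent. Removing the weight, which
is a positive function of $U$, we find that $U$ and $R$ are independent under
$\PP_y$. Since $y\in S_L$, the three variables $L,U,R$ are then independent, and
so $y\in S_R$.

Together with Lemma \ref{types}, this gives
$\PP(q(V_1)\in S_R,\ q(V_2)\notin S_R)=0$. The set $A:=\{u;q(u)\in S_R\}$ has
Lebesgue measure $1-W$, so $A\cap(0,W)$ and $A^c\cap(W,1)$ have equal measures.
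By what we have just proved, the product of these measures is zero a.s. $\Box$

\begin{definition}
Let ${\cal G}$ be a $\sigma$-field and $Z=(Z_t)_{t>0}$ a monotone
right-continuous real process defined on an event of ${\cal G}$. We say that $Z$
is {\bf homogeneous Markov over ${\cal G}$} if there is a probability kernel
$(\Pi_x)_{x\in\R}$ on paths such that, for Lebesgue-almost every $t$, a.s.\ on
that event,
$$\PP[(Z_{t+s})_{s>0}\in\cdot\mid{\cal G},(Z_s)_{s\leq t}]=\Pi_{Z_t}.$$
\end{definition}

We can now state the representation theorem for order statistics.

\begin{theorem}\label{order}
A random probability measure $P$ on $\R$ has Markov order statistics if and only
if
\begin{equation}\label{rep}
P=W\int_0^\infty\delta_{Z^-_t}\,e^{-t}dt+(1-W)\int_0^\infty\delta_{Z^+_t}\,e^{-t}dt
\quad{\rm a.s.},
\end{equation}
where $W\in[0,1]$ is random, $Z^-$ and $Z^+$ are right-continuous processes
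defined on $\{W>0\}$ and $\{W<1\}$ respectively, and:

(i) $Z^-$ is non-increasing, $Z^+$ is non-decreasing, and $Z^-_s\leq Z^+_t$ for
all $s,t$;

(ii) for some non-random Borel set $S$, a.s.\ we have $Z^+_t\in S$ and
$Z^-_t\notin S$ for almost every $t$;

(iii) $Z^+$ is homogeneous Markov over $\sigma(W,Z^-)$, and $Z^-$ is homogeneous
Markov over $\sigma(W,Z^+)$.
\end{theorem}

\pf In any representation (\ref{rep}) satisfying (i) and (ii), we have
$W=1-P_S$, $\{X\in S\}=\{U>W\}$ a.s., and
\begin{equation}\label{Z}
Z^+_t=q(1-(1-W)e^{-t}),\qquad Z^-_t=q((We^{-t})-).
\end{equation}
Conversely, if the order statistics are Markov, Lemma \ref{switch} shows that
(\ref{Z}) defines such a representation with $S=S_R$. By Lemma \ref{types}, it
is therefore enough to prove the following for any representation satisfying (i)
and (ii): the condition on $Z^+$ in (iii) is equivalent to
$\alpha(S\setminus S_R)=0$, and the condition on $Z^-$ is equivalent to
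$\alpha(S^c\setminus S_L)=0$. Since $q(U)=q(U-)$ a.s., the two statements are
symmetric. We prove the first.

On $\{U>W\}$ define $T>0$ by $1-U=(1-W)e^{-T}$. The law of $(P,T)$, restricted
to this event, is $(1-W)\,d\PP\otimes e^{-t}dt$. We have $X=Z_T^+$, and the
quantile function of $R$ at $1-e^{-s}$ is $Z^+_{T+s}$. So $R$ and
$Z^+_{T+\cdot}$ determine each other. Also $W=U\,L(S^c)$, so $(U,L,X)$ and
$(W,Z^-,T,Z^+_{\cdot\wedge T})$ determine each other.

The condition $\alpha(S\setminus S_R)=0$ says that, on $\{X\in S\}$, the
conditional law of $R$ given $(U,L,X)$ is a function of $X$. It is thus
equivalent to the existence of a kernel $\Pi$ such that
$$\int_0^\infty\E\Big[(1-W)\,\phi(W,Z^-,Z^+_{\cdot\wedge t})
\big\{\psi(Z^+_{t+\cdot})-\Pi_{Z^+_t}(\psi)\big\}\Big]h(t)e^{-t}dt=0$$
for all bounded measurable $\phi,\psi,h$. It suffices to let $\phi$ and $\psi$
range over countable determining classes. Hence this holds exactly when, for
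almost every $t$, the expectation vanishes for all $\phi$ and $\psi$. The factor
$1-W$ is $\sigma(W,Z^-)$-measurable and is positive where $Z^+$ is defined, so
this is the condition on $Z^+$ in (iii). $\Box$

\vspace{2mm}

{\em Comments}: 1. To construct examples, take a non-increasing and a
non-decreasing time-homogeneous Markov process with disjoint state spaces.
Choose $W$ and their starting points $z^-<z^+$ with any joint law, and let the
processes run independently. Each observation is $Z^-$ with probability $W$, and
$Z^+$ otherwise, read at its own standard exponential time. From $X_{k:n}=x\in S$
the order statistics move according to the resolvent
$$(n-k)\int_0^\infty e^{-(n-k)t}\,\Pi_x(Z_t\in\cdot)\,dt .$$

2. If $P$ is non-random, an atom belongs to $S_R$ only when it is the right end
of the support, and to $S_L$ only when it is the left end. We recover the known
i.i.d.\ criterion: there is no $x$ with $0<F_{x-}<F_x<1$ (R\"uschendorf, 1985).

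3. The exceptional times in (iii) cannot be removed. Let $P$ be chosen at random
among three mutually singular laws whose distribution functions are continuous,
strictly increasing, and equal at the integers. One observation reveals $P$, so
the order statistics are Markov. But in any representation, two different paths
of $Z^+$, or two of $Z^-$, pass through a common integer and continue
differently.

\vspace{2mm}

When $Z^-$ and $Z^+$ are strictly monotone, (\ref{rep}) selects continuous
distributions. The case where $W=0$ and $Z^+$ is a gamma process is an example.
These priors form a conjugate class.

\begin{proposition}
If $P$ is a.s.\ diffuse and has the form given in Theorem \ref{order}, the same
is true of its posterior distribution, for almost every sample.
\end{proposition}

\pf By induction it suffices to condition on $X_1$. Diffuseness is clearly
preserved. Let $Y_1<\ldots<Y_n$ be the order statistics of $X_2,\ldots,X_{n+1}$.
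The rank $\rho$ of $X_1$ is independent of $(X_{i:n+1})_i$. On the event
$\{\rho>k\}=\{X_1>Y_k\}$ we have $Y_i=X_{i:n+1}$ for $i\leq k$, while
$(X_1,(Y_i)_{i>k})$ is a function of $\rho$ and $(X_{i:n+1})_{i>k}$. So on this
event $(Y_i)_{i<k}$ and $(Y_i)_{i>k}$ are independent given $(Y_k,X_1)$. The
complementary event is symmetric. Hence the posterior has Markov order
statistics, and Theorem \ref{order} applies. $\Box$

\vspace{2mm}

In models with positive densities, on the other hand, the Markov property leaves
room for only one unknown number.

\begin{corollary}
Suppose that $P$ is a.s.\ equivalent to Lebesgue measure. Then it has Markov
order statistics if and only if $P=WG^-+(1-W)G^+$, where $G^-$ and $G^+$ are
non-random laws on $(-\infty,c)$ and $(c,\infty)$, for some $c\in\R$.
\end{corollary}

\pf Sufficiency follows from Theorem \ref{order}, with deterministic strictly
monotone $Z^\pm$. Conversely, Lemma \ref{switch} shows that $S_R$ coincides with
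$(q(W),\infty)$ up to a Lebesgue null set, where $q(0):=-\infty$ and
$q(1):=\infty$. So $c:=q(W)$ is non-random. The function $F$ is a.s.\
differentiable at $X$. The hazard rate $F'_X/(1-F_X)$ equals the right
derivative at $X$ of the distribution function of $R$. It also equals $U/(1-U)$
times the left derivative at $X$ of that of $L$. For almost every $x\in S_R$ it
is therefore independent of itself under $\PP_x$, hence equal to a constant
$h(x)$. Thus a.s.\ the hazard rate of $P$ is $h$ almost everywhere on
$(c,\infty)$, and $P^{(c,\infty)}$ is non-random. The same argument applies to
the left of $c$. If $c$ is infinite, $P$ is non-random and any finite $c$ can be
used. $\Box$

\vspace{2mm}

The same method gives a converse to R\'enyi's representation.

\begin{proposition}
The variables $X_{1:n},X_{2:n}-X_{1:n},\ldots,X_{n:n}-X_{n-1:n}$ are independent
for every $n$ if and only if $(X_i)_i$ has the law of $(\zeta+\sigma_{T_i})_i$,
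where the random variable $\zeta$, the subordinator $\sigma$ and the standard
exponential variables $T_i$ are independent.
\end{proposition}

\pf Sufficiency follows from the independence of exponential spacings. For
necessity, let $\tilde R$ be the translate of $R$ by $-X$. As in (\ref{palm}),
the measures $M_{kl}$ of the triple $(\delta_X\otimes L,U,\tilde R)$ factorize.
By Lemma \ref{copies}, either $q(U)$ is independent of $U$, or $\tilde R$ is
independent of $(U,L,X)$. In the first case the monotone function $q$ is a.s.\
constant, and we take $\sigma=0$.

In the second case put $Z_t:=q(1-e^{-t})$. For almost every $t$, the process
$Z_{t+\cdot}-Z_t$ is independent of $(Z_s)_{s\leq t}$ and has a fixed law. By
right-continuity this holds for every $t>0$, and the fixed law is that of a
subordinator. The variables $Z_1-Z_t$ are then tight as $t\downarrow0$. So
$\zeta:=Z_{0+}$ is finite, and the property extends to $t=0$. $\Box$

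\vspace{2mm}

The direct half is due to Pitman and Yakubovich (2017) when $\sigma$ is a
Poisson process. They also raise the converse question for distributions on the
positive integers.

\appendix

\section{Two elementary facts}

\begin{lemma}\label{chains}
(a) In a finite sublattice of $\LL$ containing $\emptyset$ and $\X$, the steps
of any maximal chain are the atoms of the algebra generated by the sublattice.

(b) Let $\alpha$ be diffuse and $\varepsilon>0$. Any two sets $B\subseteq B'$ in
$\LL$ are joined by a finite chain in $\LL$ whose steps have $\alpha$-measure
less than $\varepsilon$.
\end{lemma}

\pf (a) If a member $A$ divided a step $B_j\setminus B_{j-1}$, we could insert
$B_{j-1}\cup(A\cap B_j)$ into the chain.

(b) Choose increasing finite sublattices whose union generates $\B$, and hence
separates points. Suppose that each had an atom of measure at least
$\varepsilon$. K\"onig's lemma would give a decreasing sequence of such atoms,
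whose intersection would be a point of positive measure. So (a) gives a chain
$(B_j)$ from $\emptyset$ to $\X$ with steps of measure less than $\varepsilon$.
Use the sets $B\cup(B_j\cap B')$. $\Box$

\begin{lemma}\label{limit}
Suppose that $P_{D_m}>0$ and $P_D>0$ a.s., and $\alpha(D_m\triangle D)\to0$. If
$P^{D_m}$ is independent of $P|_{D_m^c}$ for each $m$, then $P^D$ is independent
of $P|_{D^c}$. In particular $D$ is neutral.
\end{lemma}

\pf Since $P_{D_m\triangle D}\to0$ in mean, both measures converge in total
variation, in probability. Independence is preserved in the limit. It is also
preserved by conditioning on $\{P_{D^c}>0\}$. $\Box$

\section{A characterization of the Dirichlet distribution}

The assertion about the law of $Y$ below is classical (Fabius, 1973), and our
proof of it is a version of W.E.~Johnson's argument (see Zabell, 1982). We need
in addition the independence of the marks $\xi_i$.

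\begin{lemma}\label{triple}
Let $Y=(Y_1,Y_2,Y_3)$ be a random probability vector with $Y_1,Y_3>0$ a.s.\ and
$\PP(Y_2>0)>0$. Put $\eta_1:=Y_1/(1-Y_3)$ and $\eta_3:=Y_3/(1-Y_1)$. Let
$\xi_0,\ldots,\xi_3$ be random elements such that

1. $(\xi_1,\xi_2,\eta_1)$ is independent of $(\xi_0,\xi_3,Y_3)$;

2. $(\xi_3,\xi_2,\eta_3)$ is independent of $(\xi_0,\xi_1,Y_1)$.

\noindent Then $Y$ is a Dirichlet vector, possibly constant, and
$Y,\xi_0,\xi_1,\xi_2,\xi_3$ are independent.
\end{lemma}

\pf Let $m_{ij}:=\E[Y_1^iY_3^j]$ and $r_{ij}:=\E[Y_1^iY_3^jY_2]>0$. Since
$Y_1=\eta_1(1-Y_3)$ and $Y_2=(1-\eta_1)(1-Y_3)$, hypothesis 1 gives
$m_{i+1,j}=\phi_ir_{ij}$, where
$\phi_i:=\E[\eta_1^{i+1}]/\E[\eta_1^i(1-\eta_1)]>0$. Likewise
$m_{i,j+1}=\psi_jr_{ij}$ with $\psi_j>0$. As
$m_{ij}=m_{i+1,j}+m_{i,j+1}+r_{ij}$, we obtain
$$\frac{m_{i+1,j}}{m_{ij}}=\frac{\phi_i}{1+\phi_i+\psi_j},\qquad
\frac{m_{i,j+1}}{m_{ij}}=\frac{\psi_j}{1+\phi_i+\psi_j}.$$
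Computing $m_{i+1,j+1}/m_{ij}$ in two ways gives
$\phi_{i+1}-\phi_i=\psi_{j+1}-\psi_j$ for all $i,j$. The common value $\delta$
is non-negative, because all $\phi_i$ are positive. If $\delta=0$, the $m_{ij}$
are the moments of a constant vector. Otherwise they are the moments of the
Dirichlet law with parameters $(\phi_0/\delta,1/\delta,\psi_0/\delta)$.

If $Y$ has mean $(p_1,p_2,p_3)$, then $Y_1,Y_3,\eta_1,\eta_3$ have means $p_1$,
$p_3$, $p_1/(1-p_3)$, $p_3/(1-p_1)$. Any two of these numbers determine the mean
of $Y$. The variance of any one of the four variables then determines the
concentration. So the law of $Y$ is determined by the laws of any two of the
four variables.

Now reweight the probability by $\prod_{i=0}^3f_i(\xi_i)$, where the $f_i$ are
measurable with values in $[1,2]$. Both hypotheses remain valid, so $Y$ remains
Dirichlet. Under the new probability, the laws of $\eta_1$, $Y_3$, $\eta_3$,
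$Y_1$ depend only on $(f_1,f_2)$, $(f_0,f_3)$, $(f_2,f_3)$, $(f_0,f_1)$
respectively. Replacing one $f_i$ by $1$ leaves two of these four laws
unchanged, and hence leaves the law of $Y$ unchanged. After four replacements we
get, for bounded $g$,
$$\E\Big[g(Y)\prod_if_i(\xi_i)\Big]=\E[g(Y)]\;\E\Big[\prod_if_i(\xi_i)\Big].$$
By linearity this extends to all bounded $f_i$, so $Y$ is independent of
$(\xi_0,\ldots,\xi_3)$. Finally, hypothesis 1 makes $(\xi_1,\xi_2)$ independent
of $(\xi_0,\xi_3)$, and hypothesis 2 gives independence within each pair. $\Box$

\end{document}
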